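# Separation of two convex polyhedral sets with parameters in any number of columns of the constraint matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two convex polyhedral sets in $\mathbb R^n$ such that the entries in the same $k$ columns of both constraint matrices are independent parameters. Each inequality is assumed to have a nonzero fixed coefficient or right-hand side. The solution set consists of the parameter values for which both sets have full dimension and a hyperplane separates them. Hladík described it for $k=1$. We describe it for every $k$ by signs of determinants of degree at most $k$ and show that, if it is nonempty, none of those of degree $k$ can be avoided. Our main result determines its homotopy type. The solution set is empty, contractible, or homotopy equivalent to $S^{k-1}$, to $S^{k-1}\times S^{k-1}$, or to the configuration space of two points in $S^{k-1}\times\mathbb R^p$ with $1\le p\le n-k+1$. For rational data the type can be found in polynomial time. With affinely dependent parameters, in contrast, one column produces the homotopy type of every finite complex.

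**Keywords:** *separating hyperplane, parameters, convex polyhedra, solution set, configuration space.*

## 1 Introduction

Convex sets can be separated in more than one sense (see the survey [8]). We use the notion adopted in [6].

**Definition 1.** Two convex sets in $\mathbb R^n$ are *strongly separable* if both have dimension $n$ and they lie in opposite closed half-spaces of some hyperplane.

The basic criterion is classical [11, Theorem 11.3].

**Theorem 1.** *Two nonempty convex sets are separated by a hyperplane not containing their union if and only if their relative interiors are disjoint. In particular, they are strongly separable if and only if their interiors are nonempty and disjoint.*

Fix $1\le k\le n$, matrices $A\in\mathbb R^{m\times(n-k)}$, $C\in\mathbb R^{l\times(n-k)}$ and vectors $b\in\mathbb R^m$, $d\in\mathbb R^l$. As in [6], we assume throughout that no row of $(A\ b)$ or $(C\ d)$ is zero. Our objects are the sets

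$$M_1(\Delta)\equiv\{(x,y)\in\mathbb R^{n-k}\times\mathbb R^k\mid Ax+\Delta y\le b\},$$

$$M_2(\Gamma)\equiv\{(x,y)\in\mathbb R^{n-k}\times\mathbb R^k\mid Cx+\Gamma y\le d\},$$

where $\Delta\in\mathbb R^{m\times k}$ and $\Gamma\in\mathbb R^{l\times k}$ are matrices of parameters. We write $\Theta\equiv\binom{\Delta}{\Gamma}$.

**Definition 2.** The *solution set* $\mathcal S$ consists of all $\Theta\in\mathbb R^{(m+l)\times k}$ for which $M_1(\Delta)$ and $M_2(\Gamma)$ are strongly separable.

Grygarová [4] described the separating hyperplanes of fixed polyhedra. Hladík treated parameters in the right-hand side [5], in one column [6] and in one row [7]. The closest result to ours is the description of $\mathcal S$ for $k=1$ in [6], recalled below as Theorem 3. Boveroux et al. [2] showed that optimizing the value of a linear program over one scalar matrix parameter is NP-hard.

In Section 3 we extend the description from [6] to every $k$ (Theorem 5). We also prove that its polynomials of degree $k$ are indispensable when $\mathcal S\ne\emptyset$ (Theorem 6). Section 4 contains the main result, a complete classification of solution sets up to homotopy (Theorems 7 and 8). It implies that the Betti numbers of $\mathcal S$ sum to at most six, whatever $m,l,n,k$ are. To our knowledge this is new even for $k=1$. Section 5 treats special cases. For one column moving along a line, it replaces the bound of five intervals from [6] by the sharp bound four.

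Two ideas have precedents elsewhere. Seemann and Zaffalon [13] describe the linear subspaces of a fixed dimension that meet a polytope by signs of the Chow forms of its faces. The test in Lemma 3 is of that kind, written so as to cover matrices of every rank. The comparison of disjoint convex sets with configurations of points is familiar from spaces of little cubes [10].

We write $\operatorname{ri}X$ for the relative interior of $X$, $\mathbf 1$ for the all-ones vector, $e_i$ for a unit vector, and $t^\pm\equiv\max(\pm t,0)$. The matrix $\Theta_J$ consists of the columns of $\Theta$ indexed by $J$. The symbol $\simeq$ means homotopy equivalence, $\mathbb S\equiv S^{k-1}$ is the unit sphere of $\mathbb R^k$, and $\operatorname{Conf}_2(X)\equiv\{(x,x')\in X^2\mid x\neq x'\}$.

## 2 Known results

We need Carver's theorem of the alternative [12, Section 7.8].

**Theorem 2.** *The system $Mz<a$ is unsolvable if and only if there is $u\ge0$, $u\ne0$, with $M^Tu=0$ and $a^Tu\le0$.*

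Following [6], we introduce the cones

$$\mathcal N_1\equiv\{u\ge0\mid A^Tu=0,\ b^Tu\le0\},\qquad \mathcal N_2\equiv\{v\ge0\mid C^Tv=0,\ d^Tv\le0\},$$

$$\mathcal N\equiv\{w=(u,v)\ge0\mid A^Tu+C^Tv=0,\ b^Tu+d^Tv\le0\}$$

and the polytope $\mathcal Q\equiv\{w\in\mathcal N\mid\mathbf 1^Tw=1\}$. It has two disjoint, possibly empty, faces

$$\mathcal Q_1\equiv\{(u,v)\in\mathcal Q\mid v=0\},\qquad\mathcal Q_2\equiv\{(u,v)\in\mathcal Q\mid u=0\}.$$

The face $\mathcal Q_i$ is a copy of the normalized section of $\mathcal N_i$. We also put

$$\mathcal N^\circ\equiv\{(u,v)\in\mathcal N\mid u\ne0,\ v\ne0\},\qquad\mathcal Q^\circ\equiv\mathcal Q\cap\mathcal N^\circ=\mathcal Q\setminus(\mathcal Q_1\cup\mathcal Q_2).$$

Both sets are convex. For a face $P$ of $\mathcal Q$, let $\mathcal V(P)$ be the set of $\theta\in\mathbb R^{m+l}$ with $\theta^Tw>0$ at all vertices $w$ of $P$, and let $\mathcal W(P)\equiv\mathcal V(P)\cup-\mathcal V(P)$. In this notation, Theorem 5 and Assertion 2 of [6] read as follows.

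**Theorem 3.** *If $k=1$, then $\mathcal S=\big(\mathcal W(\mathcal Q_1)\cap\mathcal W(\mathcal Q_2)\big)\setminus\mathcal W(\mathcal Q)$.*

Lacher [9, Theorem 1.2] proved that a proper cell-like surjection between Euclidean neighborhood retracts is a homotopy equivalence. Compact convex sets are cell-like. Semialgebraic sets are locally contractible [1, Section 9.3], so the locally compact ones are such retracts [3, IV.8.12]. This gives the following special case.

**Theorem 4.** *A proper continuous surjection with convex fibers between locally compact semialgebraic sets is a homotopy equivalence.*

For maps that are not proper we use a standard lemma.

**Lemma 1.** *Let $\pi:Z\to B$ be a continuous map with convex fibers between subsets of Euclidean spaces. If $\pi$ has a continuous section near every point of $B$, then it is a homotopy equivalence.*

*Proof.* Since the fibers are convex, a partition of unity combines the local sections into a global section $\sigma$. The homotopy $(1-t)z+t\sigma(\pi(z))$ stays in $Z$ and joins the identity to $\sigma\pi$. □

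## 3 Solution set

Put $\mathcal Q(\Theta)\equiv\{w\in\mathcal Q\mid\Theta^Tw=0\}$.

**Lemma 2.** *We have $\Theta\in\mathcal S$ if and only if $\emptyset\ne\mathcal Q(\Theta)\subseteq\mathcal Q^\circ$. Moreover, $\mathcal S\neq\emptyset$ if and only if $\mathcal Q^\circ\ne\emptyset$.*

*Proof.* Because $(A\ b)$ and $(C\ d)$ have no zero row, the interiors of $M_1(\Delta)$ and $M_2(\Gamma)$ are given by the strict inequalities. By Theorem 2, the interior of the $i$-th set is nonempty exactly when $\mathcal Q(\Theta)$ misses $\mathcal Q_i$. Likewise, the interiors are disjoint exactly when $\mathcal Q(\Theta)\ne\emptyset$. Theorem 1 now gives the first claim.

If $(u,v)\in\mathcal Q^\circ$, the matrix with all columns equal to $(\mathbf 1/\mathbf 1^Tu,\,-\mathbf 1/\mathbf 1^Tv)$ satisfies this criterion. The converse is immediate. □

For every face $F$ of $\mathcal Q$, fix a matrix $W_F$ whose columns are $\dim F+1$ affinely independent vertices of $F$. They form a basis of $\operatorname{span}F$. For $J\subseteq\{1,\dots,k\}$ with $|J|=\dim F+1$ define

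$$f_{F,J}(\Theta)\equiv\det(\Theta_J^TW_F).$$

This polynomial has degree $|J|$. For the empty face it equals $1$. If $\dim F=k-1$, we write simply $f_F$.

Let $F$ be a facet of a nonempty face $G$; the only facet of a vertex is the empty face. For $z\in\operatorname{span}G$, write $(z\ W_F)=W_GU$ and put $\lambda_{G,F}(z)\equiv\det U$. This linear form has kernel $\operatorname{span}F$, so it has a constant sign $[G:F]=\pm1$ on $G\setminus F$.

For a face $G$ of dimension $j$, $0\le j\le k$, let $\mathcal T_G$ be the set of all $\Theta$ satisfying both of the following conditions:

(a) $f_{G,J}(\Theta)=0$ for every $J$ with $|J|=j+1$ (there is no such $J$ if $j=k$);

(b) for some $J$ with $|J|=j$, the numbers $[G:F]f_{F,J}(\Theta)$, where $F$ runs over the facets of $G$, are all positive or all negative.

**Lemma 3.** *We have $\Theta\in\mathcal T_G$ if and only if $\ker\Theta^T\cap\operatorname{span}G$ is a line meeting $\operatorname{ri}G$.*

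*Proof.* Let $|J|=j$ and $R\equiv\Theta_J^TW_G$. Let $\gamma_i$ be $(-1)^{i-1}$ times the determinant of $R$ without its $i$-th column, and put $c_J\equiv W_G\gamma$. Then $c_J\neq0$ exactly when $R$ has rank $j$, and in that case $c_J$ spans $\ker\Theta_J^T\cap\operatorname{span}G$.

Write $W_F=W_GU'$. The Cauchy–Binet formula and Laplace expansion give

$$f_{F,J}(\Theta)=\det(RU')=\det(\gamma\ U')=\lambda_{G,F}(c_J).$$

The inequalities $[G:F]\lambda_{G,F}>0$ describe the positive multiples of points of $\operatorname{ri}G$. Hence (b) says that, for some $J$, the space $\ker\Theta_J^T\cap\operatorname{span}G$ is a line meeting $\operatorname{ri}G$. Condition (a) says that $\ker\Theta^T\cap\operatorname{span}G\ne\{0\}$. Together they imply that the two kernels coincide on $\operatorname{span}G$.

Conversely, if $\ker\Theta^T\cap\operatorname{span}G$ is a line meeting $\operatorname{ri}G$, then $\Theta^TW_G$ has rank $j$. So (a) holds, and any $j$ independent rows of this matrix give (b). □

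**Theorem 5.** *Let $\mathfrak F$ be the family of nonempty faces of $\mathcal Q$ of dimension at most $k$, and let $\mathfrak F_0$ consist of those contained in $\mathcal Q_1$ or $\mathcal Q_2$. Then*

$$\mathcal S=\Big(\bigcup_{G\in\mathfrak F}\mathcal T_G\Big)\setminus\Big(\bigcup_{G\in\mathfrak F_0}\mathcal T_G\Big).\tag{1}$$

*Proof.* Let $w\in\mathcal Q(\Theta)$, and let $G$ be the face of $\mathcal Q$ with $w\in\operatorname{ri}G$. The point $w$ is a vertex of $\mathcal Q(\Theta)$ exactly when $\ker\Theta^T\cap\operatorname{span}G=\mathbb Rw$, and this forces $\dim G\le k$. A face $P$ of $\mathcal Q$ meets $\mathcal Q(\Theta)$ exactly when it contains a vertex of $\mathcal Q(\Theta)$. By Lemma 3, this happens if and only if $\Theta\in\mathcal T_G$ for some $G\in\mathfrak F$ contained in $P$. Apply this to $P=\mathcal Q,\mathcal Q_1,\mathcal Q_2$ and use Lemma 2. □

**Remark 1.** Let $k=1$. For a vertex $w$, the set $\mathcal T_{\{w\}}$ is given by $\theta^Tw=0$. For an edge $G$, the set $\mathcal T_G$ requires opposite strict signs at its ends. Since the graph of a polytope is connected, (1) reduces to Theorem 3. For any $k$, entries of $\Theta$ that are fixed or depend on other parameters can be substituted into (1).

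The polynomials of degree $k$ in (1) are exactly the $f_F$ with $\dim F=k-1$. We now show that each of them is needed.

**Theorem 6.** *The polynomials $f_F$, $\dim F=k-1$, are irreducible and pairwise nonproportional. Suppose that $\mathcal S\ne\emptyset$ and that $\mathcal S$ is written as a Boolean combination of finitely many polynomial equations and inequalities. Then each $f_F$ divides one of the nonzero polynomials used.*

*Proof.* After a linear change of variables, $f_F$ is the determinant of a generic $k\times k$ matrix, so it is irreducible. Its coefficients are, up to sign, the maximal minors of $W_F$. These determine $\operatorname{span}F$ and hence $F=\mathcal Q\cap\operatorname{span}F$. This proves the first claim.

Fix $F$. By symmetry there are two cases: either $\operatorname{ri}F\subseteq\mathcal Q^\circ$, and we put $P\equiv\mathcal Q$, or $F\subseteq\mathcal Q_1$, and we put $P\equiv\mathcal Q_1$. Choose $w^0\in\operatorname{ri}F$ and a matrix $\Theta'$ with $k-1$ columns such that $\ker\Theta'^T\cap\operatorname{span}F=\mathbb Rw^0$. Choose $\theta$ such that $\theta^Tw$ vanishes on $F$ and is positive on $P\setminus F$. In the second case the last $l$ entries of $\theta$ are still free. We then fix $w^1\in\mathcal Q^\circ$ and take these entries so negative that $\theta^Tw<0$ on $\mathcal Q_2\cup\{w^1\}$. Put $\Theta^0\equiv(\Theta'\ \theta)$, so that $f_F(\Theta^0)=0$.

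We claim that every zero $\Theta$ of $f_F$ close to $\Theta^0$ lies on the boundary of $\mathcal S$. The first $k-1$ rows of $\Theta^TW_F$ are independent. Hence there are a vector $y$ close to $e_k$ with $y_k=1$ and $W_F^T\Theta y=0$, and a point $\bar w\in\operatorname{ri}F$ close to $w^0$ with $\ker\Theta^T\cap\operatorname{span}F=\mathbb R\bar w$. The form $h(w)\equiv w^T\Theta y$ vanishes on $F$ and is positive at the other vertices of $P$. In the second case it is also negative on $\mathcal Q_2\cup\{w^1\}$. For $\Theta_\varepsilon\equiv\Theta+\varepsilon\mathbf 1e_k^T$ we have

$$w^T\Theta_\varepsilon y=h(w)+\varepsilon\qquad(w\in\mathcal Q).$$

In the first case, $\mathcal Q(\Theta)=\{\bar w\}$ and $\mathcal Q(\Theta_\varepsilon)=\emptyset$ for $\varepsilon>0$. Thus $\Theta\in\mathcal S$ and $\Theta_\varepsilon\notin\mathcal S$.

In the second case $\bar w\in\mathcal Q_1$, so $\Theta\notin\mathcal S$. Choose $z\in\operatorname{span}F$ such that $w^1+z$ is orthogonal to the first $k-1$ columns of $\Theta$. For large $\lambda$, the vector $z+\lambda\bar w$ is in the cone over $F$. Normalizing $w^1+z+\lambda\bar w$ therefore gives a point $w^2\in\mathcal Q$ that is orthogonal to these columns and has $h(w^2)<0$. For small $\varepsilon>0$, the function $h+\varepsilon$ vanishes somewhere between $\bar w$ and $w^2$. Since $y_k=1$, that point belongs to $\mathcal Q(\Theta_\varepsilon)$. Also, $h+\varepsilon$ is positive on $\mathcal Q_1$ and negative on $\mathcal Q_2$. Hence $\Theta_\varepsilon\in\mathcal S$, and the claim follows.

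Let $g$ be the product of the nonzero polynomials in the given description. It vanishes on the boundary of $\mathcal S$, because all their signs are locally constant where $g\ne0$. The derivative of $f_F$ at $\Theta^0$ in the direction $\mathbf 1e_k^T$ is $\det((\Theta'\ \mathbf 1)^TW_F)\ne0$. So for some entry $t$ of $\Theta$ we have $f_F=at+a'$, with $a,a'$ independent of $t$ and $a(\Theta^0)\ne0$.

Division gives $a^sg=qf_F+\rho$ for some $s$ and polynomials $q,\rho$, with $\rho$ independent of $t$. Substituting $t=-a'/a$ and using the claim, we see that $\rho$ vanishes on an open set. Thus $f_F$ divides $a^sg$. It is irreducible and $\deg a<k$, so it divides one of the factors of $g$. □

Consequently, if $\mathcal S\ne\emptyset$ and $\dim\mathcal Q\ge k-1$, the degree $k$ in (1) is the least possible. Under these conditions, a description by linear inequalities, such as Theorem 3, exists only for $k=1$.

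## 4 Homotopy type

For $w=(u,v)\in\mathcal N$ put

$$r(w)\equiv A^Tu=-C^Tv,\qquad\alpha(w)\equiv b^Tu,\qquad\beta(w)\equiv d^Tv.$$

Thus $\alpha+\beta\le0$ on $\mathcal N$. Let $\mathcal L\equiv r(\mathcal N)$, a convex cone in $\mathbb R^{n-k}$. Let $\nu\in\{0,1,2\}$ count how many of the two functions $\alpha,\beta$ take a positive value on $\{w\in\mathcal N\mid r(w)=0\}$.

**Definition 3.** The *index* of the data $A,b,C,d$ is

$$p\equiv\begin{cases}\dim\mathcal L&\text{if $\mathcal L$ is a linear subspace and }\nu=0,\\ \dim\mathcal L+1&\text{if $\mathcal L$ is a linear subspace and }\nu=2,\\ \infty&\text{otherwise.}\end{cases}$$

**Theorem 7.** *If $\mathcal Q^\circ=\emptyset$, then $\mathcal S=\emptyset$. Otherwise:*

*(i) if $\mathcal Q_1$ and $\mathcal Q_2$ are both empty, then $\mathcal S$ is contractible;*

*(ii) if exactly one of them is nonempty, then $\mathcal S\simeq\mathbb S$;*

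*(iii) if both are nonempty and $p=\infty$, then $\mathcal S\simeq\mathbb S\times\mathbb S$;*

*(iv) if both are nonempty and $p<\infty$, then $\mathcal S\simeq\operatorname{Conf}_2(\mathbb S\times\mathbb R^p)$.*

The proof attaches to each $\Theta\in\mathcal S$ certificates of separation and of full dimension, and then eliminates $\Theta$. The next lemma performs the elimination. It holds equally for $\mathcal N_2$.

**Lemma 4.** *Let $u\in\mathbb R^m$, $u\ge0$, $u\ne0$, and let $y,g\in\mathbb R^k$, $y\ne0$. There is a matrix $\Delta$ with*

$$\Delta^Tu=g,\qquad z^T\Delta y>0\quad\text{for all }z\in\mathcal N_1\setminus\{0\},$$

*if and only if $u\notin\mathcal N_1$ or $g^Ty>0$.*

*Proof.* For necessity, take $z=u$ when $u\in\mathcal N_1$. For sufficiency, we first find $h$ with $h^Tu=g^Ty$ and $h^Tz>0$ on $\mathcal N_1\setminus\{0\}$. If $g^Ty>0$, take a positive multiple of $\mathbf 1$. Otherwise $u\notin\mathcal N_1$, so some $f$ satisfies $f^Tu=-1$ and $f^Tz\ge0$ on $\mathcal N_1$. Then take $h\equiv\mathbf 1+(\mathbf 1^Tu-g^Ty)f$. In both cases, the matrix

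$$\Delta\equiv\frac{hy^T}{y^Ty}+\frac{ug^T}{u^Tu}-\frac{(g^Ty)\,uy^T}{(u^Tu)(y^Ty)}$$

satisfies $\Delta y=h$ and $\Delta^Tu=g$. □

The index enters through the set

$$\mathcal X\equiv\mathcal N\setminus(\mathcal N_1\times\mathcal N_2)=\{w\in\mathcal N\mid r(w)\ne0\ \text{ or }\ \alpha(w)>0\ \text{ or }\ \beta(w)>0\}.$$

A point of $\mathcal N$ with $u=0$ or $v=0$ lies in $\mathcal N_1\times\mathcal N_2$, so $\mathcal X\subseteq\mathcal N^\circ$.

**Lemma 5.** *Let $\mathcal Q_1$ and $\mathcal Q_2$ be nonempty. If $p=\infty$, then $\mathcal X$ is star-shaped about one of its points. If $p<\infty$, there is a continuous map $\varphi:\mathcal N^\circ\to\mathbb R^p$ with convex fibers and a continuous section, such that $\mathcal X=\{w\in\mathcal N^\circ\mid\varphi(w)\ne0\}$.*

*Proof.* If $\mathcal L$ is not a subspace, choose $w^0\in\mathcal N$ with $-r(w^0)\notin\mathcal L$. Then $r((1-t)w+tw^0)\ne0$ for all $w\in\mathcal N$ and $0<t\le1$. So $\mathcal X$ is star-shaped about $w^0$.

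If $\nu=1$, we may assume that $r(w^0)=0$ and $\alpha(w^0)>0$ for some $w^0\in\mathcal N$, and that $\beta\le0$ wherever $r=0$. Let $w\in\mathcal X$. If $r(w)\ne0$, then $r\ne0$ on the segment $[w,w^0)$. If $r(w)=0$, then $\alpha(w)>0$, so $\alpha>0$ on $[w,w^0]$. Again $\mathcal X$ is star-shaped about $w^0$.

Now let $p<\infty$. Choose a basis $r^1,\dots,r^s$ of $\mathcal L$, points $w^{i\pm}\in\mathcal N$ with $r(w^{i\pm})=\pm r^i$, and a point $w^*\in\mathcal N^\circ\cap(\mathcal N_1\times\mathcal N_2)$. Then

$$\sigma_0\Big(\sum_i\xi_ir^i\Big)\equiv w^*+\sum_i\big(\xi_i^+w^{i+}+\xi_i^-w^{i-}\big)$$

is a continuous section of $r:\mathcal N^\circ\to\mathcal L$. If $\nu=0$, the map $\varphi\equiv r$ has all the required properties.

If $\nu=2$, define $\varphi\equiv(r,\alpha^+-\beta^+)$, with values in $\mathcal L\times\mathbb R$. The functions $\alpha,\beta$ are never positive simultaneously. Hence the fiber over $(\rho,\tau)$ is given in $\mathcal N^\circ$ by $r=\rho$ together with

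$$\alpha=\tau\ \text{ if }\tau>0,\qquad\beta=-\tau\ \text{ if }\tau<0,\qquad\alpha\le0,\ \beta\le0\ \text{ if }\tau=0.$$

The fibers are therefore convex, and the fiber over the origin is $\mathcal N^\circ\setminus\mathcal X$.

It remains to find a section. Take points $(u',v')$ and $(u'',v'')$ of $\mathcal N$ with $r=0$, $b^Tu'>0$ and $d^Tv''>0$. Then $d^Tv'<0$ and $b^Tu''<0$. Rescale the four vectors separately so that $b^Tu'=d^Tv''=1$ and $b^Tu''=d^Tv'=-1$. For $(u,v)=\sigma_0(\rho)$, put $a\equiv\tau-b^Tu$, $c\equiv-\tau-d^Tv$ and

$$\sigma(\rho,\tau)\equiv(u+a^+u'+a^-u'',\ v+c^+v''+c^-v').$$

This point has $r=\rho$, $\alpha=\tau$ and $\beta=-\tau$. It lies in $\mathcal N^\circ$, depends continuously on $(\rho,\tau)$, and is mapped to $(\rho,\tau)$ by $\varphi$. □

*Proof of Theorem 7.* The first sentence is part of Lemma 2. Assume that $\mathcal Q^\circ\neq\emptyset$.

*Step 1.* Let $E\equiv\{(\Theta,w)\mid\Theta\in\mathcal S,\ w\in\mathcal Q(\Theta)\}$. For a compact set $P\subseteq\mathcal Q$, the condition $P\cap\mathcal Q(\Theta)\ne\emptyset$ is closed in $\Theta$. By Lemma 2, $\mathcal S$ is thus the intersection of a closed set and an open set, so it is locally compact. The set $E$ is closed in $\mathcal S\times\mathcal Q$. Therefore $E$ is locally compact and the projection $E\to\mathcal S$ is proper. Both sets are semialgebraic, and the fibers are nonempty and convex. Theorem 4 gives $E\simeq\mathcal S$.

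*Step 2.* Let $I\equiv\{i\mid\mathcal Q_i\ne\emptyset\}$. Let $Z$ consist of the triples $(\Theta,w,y)$, where $y=(y_i)_{i\in I}$ and $y_i\in\mathbb R^k$, that satisfy

$$w\in\mathcal N\setminus\{0\},\qquad\Theta^Tw=0,\qquad z^T\Theta y_i>0\quad(z\in\mathcal Q_i,\ i\in I).\tag{2}$$

The polytope $\Theta^T\mathcal Q_i$ misses the origin exactly when a vector $y_i$ as in (2) exists. Hence $(\Theta,w,y)\mapsto(\Theta,w/\mathbf 1^Tw)$ maps $Z$ onto $E$. Its fibers are convex. A given $y$ remains admissible for nearby $\Theta$, which provides local sections. Lemma 1 gives $Z\simeq E$.

*Step 3.* Let $B$ be the image of $Z$ under $(\Theta,w,y)\mapsto(w,y)$. The fibers are convex because (2) is linear in $\Theta$. If $(\Theta^0,w^0,y^0)\in Z$, then

$$(w,y)\mapsto\Big(\Theta^0-\frac{ww^T\Theta^0}{w^Tw},\ w,\ y\Big)$$

is a section near $(w^0,y^0)$. So $Z\simeq B$. In $B$ each $y_i$ is nonzero and can be multiplied by any positive number. Thus $B$ deformation retracts onto its subset $B_1$ where all $y_i\in\mathbb S$.

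*Step 4.* We compute $B_1$. By Lemma 2, (2) forces $w\in\mathcal N^\circ$. Let $w=(u,v)\in\mathcal N^\circ$ and $y\in\mathbb S^I$. The equation $\Theta^Tw=0$ means that $\Delta^Tu=g$ and $\Gamma^Tv=-g$ for some $g\in\mathbb R^k$. By Lemma 4, $(w,y)\in B_1$ if and only if some $g$ satisfies

$$g^Ty_1>0\ \text{ in case }u\in\mathcal N_1,\qquad g^Ty_2<0\ \text{ in case }v\in\mathcal N_2.$$

(If $i\notin I$, then $\mathcal N_i=\{0\}$ and the $i$-th condition is absent.) A single condition can always be met. If both are present, $g=y_1-y_2$ works when $y_1\ne y_2$, and no $g$ works when $y_1=y_2$.

For $|I|\le1$ we obtain $B_1=\mathcal N^\circ\times\mathbb S^I$. Since $\mathcal N^\circ$ is convex, this proves (i) and (ii). For $I=\{1,2\}$ we obtain

$$B_1=\{(w,y_1,y_2)\in\mathcal N^\circ\times\mathbb S\times\mathbb S\mid w\in\mathcal X\ \text{ or }\ y_1\ne y_2\}.$$

*Step 5.* If $p=\infty$, move $w$ along a segment to the center $w^0$ from Lemma 5. This preserves both $\mathcal N^\circ$ and $\mathcal X$, so it retracts $B_1$ onto $\{w^0\}\times\mathbb S\times\mathbb S$. This proves (iii).

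If $p<\infty$, the map $(w,y_1,y_2)\mapsto(\varphi(w),y_1,y_2)$ takes $B_1$ onto

$$K_p\equiv\{(\xi,y_1,y_2)\in\mathbb R^p\times\mathbb S\times\mathbb S\mid\xi\ne0\ \text{ or }\ y_1\ne y_2\}.$$

It has convex fibers and a section, so $B_1\simeq K_p$ by Lemma 1. Finally, $((y_1,\xi_1),(y_2,\xi_2))\mapsto(\xi_2-\xi_1,y_1,y_2,\xi_1)$ is a homeomorphism from $\operatorname{Conf}_2(\mathbb S\times\mathbb R^p)$ onto $K_p\times\mathbb R^p$. This proves (iv). □

We next decide which of these types are distinct and which occur.

**Theorem 8.** *We have $\operatorname{Conf}_2(\mathbb S)\simeq\mathbb S$. For $1\le p<\infty$, the Poincaré polynomial of $\operatorname{Conf}_2(\mathbb S\times\mathbb R^p)$ is*

$$(1+t^{k-1})(1+t^{k-1}+t^{k+p-2}).\tag{3}$$

*For fixed $k<n$, solution sets have exactly $n-k+5$ homotopy types, namely*

$$\emptyset,\quad\text{a point},\quad\mathbb S,\quad\mathbb S\times\mathbb S,\quad\operatorname{Conf}_2(\mathbb S\times\mathbb R^p)\quad(1\le p\le n-k+1).$$

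*For $k=n$ the point is missing and the other four types occur. The Betti numbers of a solution set sum to at most six, and this bound is attained for all $1\le k\le n$.*

*Proof.* Normalizing $(1-t)y_2-ty_1$, $0\le t\le1$, retracts $\operatorname{Conf}_2(\mathbb S)$ onto the set of pairs $(y_1,-y_1)$.

Let $p\ge1$. The set $K_p$ is obtained from $Y\equiv\mathbb R^p\times\mathbb S\times\mathbb S$ by deleting a copy of $\mathbb S$ of codimension $k+p-1$ with orientable normal bundle. The Thom isomorphism gives $H_{i+1}(Y,K_p)\cong H_{i-(k+p-2)}(\mathbb S)$. The map $H_*(K_p)\to H_*(Y)$ is onto, since $K_p$ contains $\{e_1\}\times\mathbb S\times\mathbb S$. The exact sequence of the pair now yields (3). The listed spaces therefore have different Poincaré polynomials, with coefficient sums $0,1,2,4$ and $6$.

By Theorem 7 no other type occurs. The following data realize each type; the table lists the rows of the two matrices.

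| rows of $(A\ b)$ | rows of $(C\ d)$ | invariants | type |
|---|---|---|---|
| $(0,1)$ | $(0,1)$ | $\mathcal Q=\emptyset$ | $\emptyset$ |
| $(e_1^T,0)$, for $k<n$ | $(-e_1^T,0)$ | $\mathcal Q=\mathcal Q^\circ\ne\emptyset$ | point |
| $(0,-1)$ | $(0,-1)$ | $\mathcal L=\{0\}$, $\nu=0$ | $\mathbb S$ |
| $(0,\pm1)$ | $(0,-1)$ | $\nu=1$ | $\mathbb S\times\mathbb S$ |
| $(0,\pm1)$ and $(\pm e_i^T,0)$, $i<p$ | the same | $\mathcal L=\mathbb R^{p-1}$, $\nu=2$ | $\operatorname{Conf}_2(\mathbb S\times\mathbb R^p)$ |

In the last three lines, the row $(0,-1)$ makes $\mathcal Q_1$ and $\mathcal Q_2$ nonempty. If $k=n$ and $\mathcal Q_1=\mathcal Q_2=\emptyset$, then $b>0$ and $d>0$, so $\mathcal Q=\emptyset$. Thus case (i) cannot occur for $k=n$. □

Unlike (1), the classification does not require a list of the faces of $\mathcal Q$.

**Assertion 1.** *For rational data, the homotopy type of $\mathcal S$ can be computed in polynomial time.*

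*Proof.* Linear programs decide whether $\mathcal Q_1$, $\mathcal Q_2$ and $\mathcal Q^\circ$ are empty, and they determine $\nu$. One linear program for each inequality of $\mathcal N$ identifies the inequalities that are tight on all of $\mathcal N$. This gives $\operatorname{span}\mathcal N$ and then a basis of $\operatorname{span}\mathcal L$. The cone $\mathcal L$ is a subspace exactly when it contains every basis vector and its negative, which is again tested by linear programs. □

**Example 1.** Let $n=k=2$, $b=(-1,1)^T$ and $d=(-1)$. Denote the rows of $\Theta$ by $\delta_1,\delta_2,\gamma$. The polytope $\mathcal Q$ is a quadrilateral with vertices $(1,0,0)$, $\frac12(1,1,0)$, $\frac12(0,1,1)$ and $(0,0,1)$. Up to positive factors, its consecutively oriented edges give the polynomials

$$\det(\delta_1,\delta_2),\quad\det(\delta_1+\delta_2,\delta_2+\gamma),\quad\det(\delta_2,\gamma),\quad\det(\gamma,\delta_1).$$

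When none of them vanishes, the two sets are strongly separable exactly when all four have the same sign. By Theorem 6, every description of $\mathcal S$ involves these four quadrics. Here $\nu=1$, so $\mathcal S$ is homotopy equivalent to a torus.

## 5 Special cases

### 5.1 Nonempty sections

Let $M_1\equiv\{x\mid Ax\le b\}$ and $M_2\equiv\{x\mid Cx\le d\}$ be the sections of our sets by $y=0$. By Theorem 2, $\mathcal Q_i=\emptyset$ exactly when $\dim M_i=n-k$. If both sections are nonempty, the index has a geometric meaning.

**Assertion 2.** *Let $M_1,M_2\ne\emptyset$. If $\operatorname{ri}M_1\cap\operatorname{ri}M_2=\emptyset$, then $p=\infty$. Otherwise $p$ is the codimension in $\mathbb R^{n-k}$ of the affine hull of $M_1\cup M_2$.*

*Proof.* If $w\in\mathcal N$ and $r(w)=0$, the nonemptiness of the sections gives $\alpha(w)\ge0$ and $\beta(w)\ge0$. Both values are then zero, so $\nu=0$. By linear programming duality,

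$$\mathcal L=\{\rho\mid\rho^Tx\le\rho^Tx'\ \text{ for all }x\in M_1,\ x'\in M_2\}.$$

Thus $\mathcal L\cap-\mathcal L$ consists of the linear forms that are constant on $M_1\cup M_2$. By Theorem 1, it is all of $\mathcal L$ exactly when the relative interiors meet. □

### 5.2 One column

For $k=1$, the sphere $\mathbb S$ consists of two points. A nonempty solution set is then homotopy equivalent to one, two or four points, or to the disjoint union of two points and two copies of $S^{p-1}$, where $1\le p\le n$. Hence the set in Theorem 3 has at most six components. It has six exactly when $\mathcal Q_1,\mathcal Q_2\ne\emptyset$ and $p=1$.

### 5.3 One column with one parameter

Let $k=1$ and $\theta(t)=\theta^0+t\theta^1$, $t\in\mathbb R$. In [6, Section 4.2], the corresponding solution set is shown to have at most five intervals.

**Assertion 3.** *The set $\{t\mid\theta(t)\in\mathcal S\}$ is a union of at most four intervals, and four can be necessary.*

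*Proof.* We may assume that $\mathcal Q\ne\emptyset$. For a face $P$, the sets $I^\pm(P)\equiv\{t\mid\theta(t)\in\pm\mathcal V(P)\}$ are open intervals. The intersection of $I^+(\mathcal Q_1)\cup I^-(\mathcal Q_1)$ with $I^+(\mathcal Q_2)\cup I^-(\mathcal Q_2)$ has at most three components. By Theorem 3, it remains to delete $I^+(\mathcal Q)$ and $I^-(\mathcal Q)$.

If one of these is empty, the deletion adds at most one component. If both are nonempty, all functions $\theta(t)^Tw$, $w\in\mathcal Q$, change sign in the same direction. Both intervals are then half-lines, and deleting them adds no component.

For sharpness, take the planar sets

$$\{ty\le-1,\ \ x+(t-2)y\le0,\ \ x+(3-t)y\le0\},\qquad\{(t-1)y\le-1,\ \ -x\le0\}.$$

Both have dimension two exactly when $t\notin\{0,1\}$, and their interiors meet exactly when $2<t<3$. They are therefore strongly separable precisely on $(-\infty,0)\cup(0,1)\cup(1,2]\cup[3,\infty)$. □

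### 5.4 Dependent parameters

Theorem 7 needs the entries of $\Theta$ to vary independently. Without this hypothesis no comparable list exists.

**Assertion 4.** *For every nonempty finite simplicial complex $\Sigma$, there are data with $n=2$, $k=1$ and an affine family $\theta(t)$ such that $\{t\mid\theta(t)\in\mathcal S\}\simeq|\Sigma|$.*

*Proof.* Realize $\Sigma$ on the vertices $e_1,\dots,e_s$ and fix $0<\varepsilon<1/s$. Let $t$ range over the hyperplane $\mathbf 1^Tt=1$ in $\mathbb R^s$. For a nonempty simplex $\sigma\in\Sigma$, put $\eta_\sigma(t)\equiv\sum_{i\notin\sigma}t_i-\varepsilon$. Consider the planar sets

$$\{t_iy\le-1\ \ \forall i,\quad x+\eta_\sigma(t)y\le0\ \ \forall\sigma\},\qquad\{-x\le0\}.$$

The first has dimension two exactly when $t>0$. In that case the interiors meet exactly when all $\eta_\sigma(t)>0$. The solution set is thus the union of the convex sets

$$Y_\sigma\equiv\{t>0\mid\mathbf 1^Tt=1,\ \eta_\sigma(t)\le0\}.$$

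Normalizing the nonzero vector $((t_i-\varepsilon)^+)_i$ maps each $Y_\sigma$ into $|\sigma|$. The map $z\mapsto(1-\varepsilon)z+(\varepsilon/s)\mathbf 1$ takes each $|\sigma|$ into $Y_\sigma$. Both compositions preserve these convex pieces, so segments join them to the identity maps. □

## 6 Conclusion

We extended the description of the solution set from one parametric column to any number of columns. For a nonempty solution set, we showed that its polynomials of degree $k$ are all necessary. When both matrices have independent parameters in the same columns, we determined the homotopy type of the solution set. It depends only on $k$, on which of $\mathcal Q_1,\mathcal Q_2,\mathcal Q^\circ$ are empty, and on one index. The explicit description also applies when some entries are fixed or dependent, whereas the classification does not extend to affine dependence. We did not consider the homotopy type when the two matrices have different parametric columns.
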